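\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inter}{\operatorname{int}}

\title{Stopping regions for Lévy processes and sums of powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an exponential Lévy model with an affine running reward, it is optimal to stop below a level. We determine what is left of this property when the reward is a finite sum of nonnegative powers which is negative at $0$, positive at infinity and has one positive zero. For processes with a Gaussian component, and under the usual integrability condition, a subset of $]0,\infty[$ is the stopping region of some problem of this kind if and only if it is closed, is bounded, contains an interval $]0,b]$ and has at least one threshold point. This is a point near which the set lies on one side and its complement on the other. Polynomials of degree at most two in this class always give an interval. One explicit cubic gives, for suitable jump laws, stopping regions whose boundary has positive Lebesgue measure.
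\end{abstract}

\noindent Keywords: Lévy processes, optimal stopping, stopping region, polynomial reward, free boundary.

\section{Introduction}

The subject of this paper is the shape of the stopping region in the problem
\begin{equation}\label{intro}
\sup_\tau\ \E\left(\int_0^\tau e^{-rt}h(V_t)\,dt\right),
\end{equation}
where $r>0$ and $V$ is the exponential of a Lévy process with a Gaussian component. For $h(v)=\alpha v-c$ with $\alpha,c>0$, Dorobantu \cite{Dor} deduces from the convexity of the value function that the smallest optimal stopping time is the first passage below a level. She then computes this level from the joint Laplace transform of the passage time and position. We ask how far these conclusions extend beyond affine functions.

We keep two features of $\alpha v-c$. The function $h$ is a finite sum of nonnegative powers, and it has a single break-even level, with $h(0)<0$ and $h>0$ near infinity. We always assume the integrability condition of Section \ref{sec2}. The stopping region is then closed in $]0,\infty[$, bounded, and contains an interval $]0,b]$. Our main results are Theorems \ref{thnec} and \ref{thmain}. The first shows that the region must also have a \emph{threshold point}: a point near which it consists of exactly one side. The second shows that there is no other restriction. For example, let $F\subset[1,2]$ be a Cantor set containing $1$. Then
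\[
]0,\tfrac12]\cup F\ \text{ is a stopping region, whereas }\ ]0,1]\cup F\ \text{ never is.}
\]
For ordinary polynomials the same description holds up to a change of variable $v\mapsto v^{1/n}$.

We also find the degree at which hitting times cease to be optimal. They remain so in degree two. For $h(v)=v^3-25v^2+43v-20$, Theorem \ref{thcubic} produces every region $]0,3]\setminus U$, where $U$ is an open subset of a fixed interval around $1$, by changing only the law of the jumps. At the discount rate $r$, all these processes have the same joint Laplace transforms of first passage below a level. So the data which solve the affine problem in \cite{Dor} do not determine the solution of the cubic one.

Many authors have given sufficient conditions for a hitting time to be optimal. Villeneuve \cite{Vil} treats diffusions. For Lévy processes, Mordecki \cite{Mor} and Alili and Kyprianou \cite{AK} treat the perpetual put, and Boyarchenko and Levendorski\u{\i} \cite{BL} treat monotone and some non-monotone running rewards. Among terminal rewards, powers are studied in \cite{KS}, polynomials in \cite{MM} and increasing log-concave functions in \cite{LY}. Two-sided problems are solved in \cite{MO}, and Egami and Koike \cite{EK} give spectrally negative examples whose continuation region has several components. In the theory of obstacle problems, very irregular contact sets are known to occur for $C^\infty$ obstacles built for the purpose \cite{Sch,FR}. On the other hand, for the fractional Laplacian in $\R^n$ and an analytic obstacle, Focardi and Spadaro \cite{FS} prove that the free boundary has finite $(n-1)$-dimensional Minkowski content. We borrow from the $C^\infty$ examples the idea of fitting the data to a prescribed set. Here the reward has only finitely many coefficients, so the set has to be encoded in the Lévy measure. We know of no earlier description of the possible stopping regions for such rewards.

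Section \ref{sec2} sets up the problem, and Section \ref{sec3} proves the characterization. Section \ref{sec4} deals with degrees two and three, and Section \ref{sec5} with processes without positive jumps. The general tools are gathered in Section \ref{sec6}.

\section{Optimal stopping problem}\label{sec2}

Let $X$ be a Lévy process with generator
\[
Lu(x)=\frac{\sigma^2}{2}u''(x)+mu'(x)+\int\big(u(x+y)-u(x)-yu'(x)\1_{|y|<1}\big)\Pi(dy),
\]
and let $V=e^X$. We write $\E_x$ when $X_0=x$, and $\E_0(e^{\theta X_t})=e^{t\psi(\theta)}$. Stopping times refer to the usual augmented filtration of $X$ and may be infinite.

\begin{definition}
A \emph{sum of powers} of degree $d>0$ is a function
\[
h(v)=\sum_{k=0}^n a_kv^{\theta_k},\qquad 0=\theta_0<\theta_1<\dots<\theta_n=d,\quad a_n\ne0 .
\]
It is a \emph{profit function} if $a_0<0<a_n$ and $h$ has exactly one zero in $]0,\infty[$.
\end{definition}

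\begin{assumption}\label{A1} $\sigma>0$. \end{assumption}

\begin{assumption}\label{A2} $\E_0(e^{dX_1})<\infty$ and $r>\max(0,\psi(d))$. \end{assumption}

For $d=1$ these conditions are assumed in \cite{Dor}. By convexity, $\psi<r$ on $[0,d]$. We work with the variable $x=\ln v$ and put $H(x)=h(e^x)$. The value function and the \emph{stopping region} of (\ref{intro}) are
\[
w(x)=\sup_\tau\E_x\left(\int_0^\tau e^{-rt}H(X_t)\,dt\right)\ \ge 0,\qquad S=\{x\in\R: w(x)=0\}.
\]
The stopping region for $V$ is $e^S$. The smallest optimal stopping time is $\tau_S=\inf\{t\ge0:X_t\in S\}$ (Theorem \ref{snell}).

\begin{definition}
A point $p$ is a \emph{threshold point} of a closed set $S$ if, for some $\delta>0$, the set $S\,\cap\,]p-\delta,p+\delta[$ equals $]p-\delta,p]$ or $[p,p+\delta[$.
\end{definition}

\begin{notation}
Let $\omega(x)=1+e^{dx}$ and $D=d/dx$. We denote by $\W^j$ the space of functions whose distributional derivatives of orders $0,\dots,j$ are functions bounded by a multiple of $\omega$. For $j\ge1$ its elements are of class $C^{j-1}$. The letter $M$ stands for a constant which may change from line to line.
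\end{notation}

By Taylor's formula, the jumps of size less than $a<1$ contribute to $Lu(x)$ a term $\int k_a(z)u''(x+z)\,dz$. Here $k_a\ge0$ is supported in $[-a,a]$ and has integral $\frac12\int_{|y|<a}y^2\,\Pi(dy)$. Fixing $a$ small enough, we obtain
\begin{equation}\label{dec}
\frac{2}{\sigma^2}(L-r)u=u''+Ku''+Bu,
\end{equation}
where
\begin{equation}\label{small}
Ku(x)=\int_{-a}^a k(z)u(x+z)\,dz,\qquad k\ge0,\qquad \int_{-a}^a k(z)e^{d|z|}\,dz\le\frac12,
\end{equation}
and $Bu=b_0u+b_1u'+\frac2{\sigma^2}\int_{|y|\ge a}u(\cdot+y)\,\Pi(dy)$ for some constants $b_0,b_1$. Assumption \ref{A2} gives $\int_{y\ge1}e^{dy}\,\Pi(dy)<\infty$, so $B$ maps $\W^{j+1}$ into $\W^j$. Both $K$ and $B$ commute with $D$ and with mollification. For $u\in\W^2$, formula (\ref{dec}) defines $Lu$ almost everywhere.

\section{Optimal stopping time}\label{sec3}

We first show that the region $S$ has a threshold point. Then we use such a point to build a problem with a prescribed stopping region.

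\subsection{Existence of a threshold point}

In this subsection $h$ is a sum of powers and Assumptions \ref{A1} and \ref{A2} hold. The first lemma is what remains of the convexity argument of \cite{Dor}.

\begin{lemma}\label{semi}
The function $w$ belongs to $\W^1$, and $w+g$ is convex, where $g(x)=\sum_k\frac{|a_k|}{r-\psi(\theta_k)}e^{\theta_kx}$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{supform}
w(x)=\sup_\tau\sum_k a_kc_k(\tau)e^{\theta_kx},\qquad c_k(\tau)=\E_0\left(\int_0^\tau e^{-rt+\theta_kX_t}dt\right),
\end{equation}
and $0\le c_k(\tau)\le 1/(r-\psi(\theta_k))$. Each function under the supremum is bounded, together with its derivative, by $M\omega$. Each becomes convex when $g$ is added.
\end{proof}

\begin{lemma}\label{ends}
If $a_0<0<a_n$, then $S$ is closed, is bounded above and contains a half-line $]-\infty,b]$.
\end{lemma}

\begin{proof}
The set $S$ is closed since $w$ is continuous. The choice $\tau=\infty$ in (\ref{supform}) shows that $w(x)>0$ for large $x$.

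There are $\alpha,c>0$ such that $H(x)\le\alpha e^{dx}-c$. Let $u\ge0$ be smooth, equal to $0$ on $]-\infty,0]$ and to $e^{dx}$ on $[1,\infty[$. Since $u(x)-e^{dx}$ is bounded with bounded derivatives, $(r-L)u(x)\ge(r-\psi(d))e^{dx}-M$ for some $M>0$. For large $s$, the function $u_s=\frac cMu(\cdot+s)$ therefore satisfies $(r-L)u_s\ge H$. By Lemma \ref{verif}, $w\le u_s$, so $w=0$ on $]-\infty,-s]$.
\end{proof}

Regularity results like the next one are classical, see for example \cite{BX}. We need a global bound for an arbitrary Lévy measure, and we obtain it by the usual semiconvexity argument.

\begin{lemma}\label{W2}
The function $w$ belongs to $\W^2$, and $(r-L)w=H$ almost everywhere on $S^c$.
\end{lemma}

\begin{proof}
For $0<\eps\le1$, let the subscript $\eps$ denote convolution with a smooth probability density supported in $[-\eps,\eps]$. For the process started at $0$, let $T=t\wedge\inf\{s:|X_s|\ge\eps\}$. By Theorem \ref{snell},
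\[
w(y)\ge\E_0\left(e^{-rT}w(y+X_T)+\int_0^Te^{-rs}H(y+X_s)\,ds\right),
\]
with equality if $\operatorname{dist}(y,S)>\eps$. We mollify in $y$ and apply Lemma \ref{dynkin} to $w_\eps$. This gives
\[
\E_0\left(\int_0^Te^{-rs}\big((r-L)w_\eps-H_\eps\big)(x+X_s)\,ds\right)\ge0,
\]
with equality if $\operatorname{dist}(x,S)>2\eps$. Dividing by $t$ and letting $t\downarrow0$, we get $(r-L)w_\eps\ge H_\eps$, with equality at the same points.

Lemma \ref{semi} gives $w_\eps''\ge-M\omega$ and $|Bw_\eps|\le M\omega$, uniformly in $\eps$. Since $k\ge0$, formula (\ref{dec}) yields
\[
w_\eps''\le-Kw_\eps''-Bw_\eps-\frac2{\sigma^2}H_\eps\le M\omega .
\]
Both statements follow as $\eps\to0$.
\end{proof}

The key step is that $w$ cannot be singular anywhere unless there is a threshold point.

\begin{lemma}\label{smooth}
If $S$ has no threshold point, then $w\in\W^j$ for every $j$.
\end{lemma}

\begin{proof}
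Let $S'$ be the set of accumulation points of $S$ and let $O=\R\setminus S'$. The open set $O$ is the union of $S^c$ and a countable set. We suppose that $w\in\W^j$ for some $j\ge2$, and prove that $w\in\W^{j+1}$.

By Rolle's theorem, $w,\dots,w^{(j-1)}$ vanish on $S'$. Hence $w^{(j)}=0$ almost everywhere on $S'$. Differentiating the equation of Lemma \ref{W2} on $S^c$, we find
\begin{equation}\label{wj}
w^{(j)}=\1_OF\quad\text{a.e.},\qquad F=-Kw^{(j)}+G,
\end{equation}
where $G=-Bw^{(j-2)}-\frac2{\sigma^2}H^{(j-2)}$ belongs to $\W^1$. The function $F$ is continuous, because $k$ is integrable and $w^{(j)}$ is locally bounded.

\emph{The function $F$ vanishes on $\partial O$.} Let $p\in\partial O$. Then $p\in S'$ and $p\in\partial S$. Suppose that $p$ is isolated in $\partial S$. Then a small open interval on each side of $p$ lies either in $S$ or in $S^c$. The two intervals do not both lie in $S$, since $p\in\partial S$, nor both in $S^c$, since $p\in S'$. So $p$ is a threshold point, which is excluded. Thus $\partial S$ accumulates at $p$ from at least one side. For $x\in\partial S$ on that side, the open interval between $p$ and $x$ meets $\partial S$, hence it meets $O$. Taylor's formula gives
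\[
0=w(x)=\int_p^x\frac{(x-t)^{j-1}}{(j-1)!}\,\1_O(t)F(t)\,dt ,
\]
so $F$ has a zero between $p$ and $x$. Letting $x\to p$, we get $F(p)=0$.

\emph{Gain of one derivative.} Put $u=\1_OF$. For $\delta>0$ and a function $f$, define
\[
\mu(f)=\sup\left\{\frac{|f(y)-f(x)|}{\omega(y)}:\ x\le y\le x+\delta\right\}.
\]
Since $\omega$ is increasing and $|u|\le M\omega$, the number $\mu(u)$ is finite. Moreover $\mu(u)\le\mu(F)$. Indeed, the only case to examine is the one where exactly one of $x,y$ belongs to $O$. We may then replace the other by a point of $\partial O\cap[x,y]$, where $F$ vanishes. By (\ref{small}), $\mu(Ku)\le\frac12\mu(u)$. So (\ref{wj}) gives
\[
\mu(u)\le\mu(F)\le\tfrac12\mu(u)+\mu(G).
\]
Therefore $\mu(u)\le2\mu(G)\le M\delta$, with $M$ independent of $\delta$. This means that $u\in\W^1$, that is, $w\in\W^{j+1}$.
\end{proof}

\begin{theorem}\label{thnec}
Let $h$ be a sum of powers. Under Assumptions \ref{A1} and \ref{A2}, either $S=\R$, or $S$ is finite, or $S$ has a threshold point. If $h$ is a profit function, then $S$ has a threshold point.
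\end{theorem}

\begin{proof}
Suppose that $S$ has no threshold point. By Lemma \ref{smooth}, the function
\[
u=(D-\theta_0)\cdots(D-\theta_n)\,w
\]
belongs to $\W^2$. It vanishes on $S'$, as do all derivatives of $w$. The differential operator above annihilates $H$, so $(r-L)u=0$ on $S^c$, and thus almost everywhere outside $S'$. Lemma \ref{dynkin}, applied at the entrance time in the closed set $S'$, gives $u=0$ on $\R$. Hence $w$ is a linear combination of the functions $e^{\theta_kx}$. Such a function either vanishes identically or has at most $n$ zeros. For a profit function, Lemma \ref{ends} rules out both cases.
\end{proof}

\subsection{Prescribing the stopping region}\label{constr}

Now let $S\subset\R$ be a closed set which is bounded above, contains a half-line $]-\infty,b]$ and has a threshold point. A translation of $x$ only multiplies the coefficients of $h$ by positive numbers, so we suppose that this point is $0$. Fix $N$ such that $\partial S\subset\,]-N,N[$. We write
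\[
(\eta\star u)(x)=\int u(x+y)\eta(y)\,dy .
\]
We say that a $C^1$ function \emph{crosses} if it has exactly one zero and its derivative there is positive.

We begin with an approximate value function. Recall that every open subset of $\R$ is the positivity set of a smooth nonnegative function. Choose smooth $u_1,\rho_1\ge0$ such that
\[
\{u_1>0\}=S^c\,\cap\,]-\infty,N+1[,\qquad\{\rho_1>0\}=\inter S,\qquad\rho_1=1\text{ on }]-\infty,-N].
\]
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in a subinterval of $]-N,N[$ which meets $\partial S$ only at $0$. Put
\[
u=\chi\,\frac{x^2}2\,\1_{S^c}+(1-\chi)u_1,\qquad\rho=\chi\1_{\inter S}+(1-\chi)\rho_1 .
\]
These functions are smooth away from $0$ and have the same positivity sets as $u_1$ and $\rho_1$. In a punctured neighbourhood of $0$ we have $u''+\rho=1$. We therefore regard $u''+\rho$ as a smooth function on $\R$.

Let $s_0$ be smooth, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$, with $s_0'>0$ on $]0,1[$. Put $s(x)=s_0((x-N)/l)$. For large $l$ the function $3s-2s'-s''-2$ crosses, because after rescaling it is $C^1$-close to $3s_0-2$. Fix such an $l$. For $c>0$ define
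\begin{align}
w_0&=cu+e^xs,\nonumber\\
H_0&=4w_0-w_0''-c\rho-2e^x=c(4u-u''-\rho)+e^x(3s-2s'-s''-2).\label{H0}
\end{align}
The function $w_0$ is nonnegative, has zero set $S$, and equals $e^x$ for large $x$. The function $H_0$ is smooth, equals $-c-2e^x$ on $]-\infty,-N]$, and equals $e^x$ for large $x$. We fix $c$ so small that $H_0$ crosses.

When $H_0$ is replaced by a sum of powers, the error must be absorbed by the jump density. This is possible because $w_0''$ has a jump at the threshold point. Let $\mathcal E$ be the Banach space of $C^3$ functions on $[-N,\infty[$ for which
\[
\|f\|=\max_{j\le3}\ \sup_{x\ge-N}e^{-x/2}|f^{(j)}(x)|<\infty .
\]

\begin{lemma}\label{linear}
There are a compact interval $J$, a constant $\Lambda$ and linear maps $f\mapsto\eta_f$, $f\mapsto\phi_f$ on $\mathcal E$ such that:
\begin{enumerate}
\item $\eta_f$ is continuous, is supported in $J$, and $\int e^y\eta_f(y)\,dy=0$;
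\item $\phi_f\in C^3(\R)$ vanishes on $]-\infty,N]$;
\item $\sup|\eta_f|+\|\phi_f\|\le\Lambda\|f\|$;
\item $4\phi_f-\phi_f''-\eta_f\star w_0=f$ on $[-N,\infty[$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I=[-N,N]$. For $\eta\in C_c(\R)$, let $T\eta$ be the restriction of $\eta\star w_0$ to $I$. As a distribution, $w_0'''=c'\delta_0+g_0$ with $c'=\pm c$ and $g_0$ smooth. Hence
\[
(\eta\star w_0)'''(x)=c'\eta(-x)+(\eta\star g_0)(x),
\]
and $T\eta\in C^3(I)$. We first find a right inverse of $T$.

For $f\in C^3(I)$, let $Ef(y)=f'''(-y)/c'$ on $I$. Extend $Ef$ continuously, so that it vanishes outside $[-N-1,N+1]$ and is affine on the two remaining intervals. Then $(TEf-f)'''=Ef\star g_0$ on $I$. Thus $TE-\mathrm{Id}$ is bounded from $C^3(I)$ to $C^4(I)$, and so it is compact on $C^3(I)$. By the Riesz--Schauder theorem, $TE$ has a finite-dimensional kernel and a closed range of finite codimension. The range of $T$ contains that of $TE$, so it is closed too.

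Let $F=\eta\star w_0$, where $\eta\in C_c^\infty(\R)$ is nonnegative and not zero. The range of $T$ contains the restrictions of all translates of $F$. The function $F$ vanishes near $-\infty$ and is a multiple of $e^x$ near $+\infty$. So for $z>1$ the integral on the left of
\[
\int e^{-zt}F(x+t)\,dt=e^{zx}\int e^{-zt}F(t)\,dt
\]
converges in $C^3(I)$. Hence the range of $T$ contains $e^{2x},e^{3x},\dots$. Their span is dense in $C^3(I)$ by the Weierstrass theorem, so $T$ is onto. We now take a bounded right inverse of $TE$ on its range, and preimages under $T$ of a basis of a complement. This gives a bounded linear right inverse $\Gamma$ of $T$, whose values are supported in a fixed compact set.

Choose $\eta_1,\eta_2\in C_c(]-\infty,-2N[)$ with $\int e^y\eta_1=1$, $\int e^y\eta_2=0$ and $\int e^{2y}\eta_2=1$. The functions $\eta_i\star w_0$ vanish on $]-\infty,N]$. Put
\[
\eta_f=-\Gamma(f|_I)+t_1\eta_1+t_2\eta_2,\qquad g_f=f+\eta_f\star w_0\quad\text{on }[-N,\infty[.
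\]
Then $g_f=0$ on $I$, and we extend $g_f$ by zero to the left. We choose $t_1$ so that $\int e^y\eta_f=0$. Then $\eta_f\star w_0$ is supported in a fixed compact set, and $g_f\in\mathcal E$. Next we choose $t_2$ so that $\int e^{-2x}g_f=0$. This is possible since $\int e^{-2x}(\eta_2\star w_0)=\int e^{-2x}w_0>0$. Both $t_1$ and $t_2$ are bounded linear functions of $f$. Finally let
\[
\phi_f(x)=\frac14\int e^{-2|x-z|}g_f(z)\,dz .
\]
Then $4\phi_f-\phi_f''=g_f$ and $\|\phi_f\|\le M\|f\|$. For $x\le N$ we have $\phi_f(x)=\frac14e^{2x}\int e^{-2z}g_f(z)\,dz=0$.
\end{proof}

\begin{theorem}\label{thmain}
For a set $S\subset\R$ the following properties are equivalent.
\begin{enumerate}
\item $S$ is the stopping region for some profit function, some Lévy process and some rate $r$ which satisfy Assumptions \ref{A1} and \ref{A2}.
\item $S$ is closed, is bounded above, contains a half-line $]-\infty,b]$, and has at least one threshold point.
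\end{enumerate}
When they hold, one can take
\[
h(v)=\alpha v-c+\sum_{k=1}^{n-1}a_kv^{\theta_k},\qquad\alpha,c>0,\quad\theta_k\in\mathbb Q\,\cap\,]0,\tfrac12[,
\]
and for $X$ the sum of a Brownian motion and a compound Poisson process with a continuous, compactly supported jump density. If $S$ is the closure of its interior, then $\tau_S$ is the only optimal stopping time of the problem so constructed.
\end{theorem}

\begin{proof}
Lemma \ref{ends} and Theorem \ref{thnec} show that 1 implies 2. Assume 2, and keep the objects constructed above.

\emph{Step 1: a first jump density.} Let $\beta,\beta_1\in C_c^\infty(\R)$ be nonnegative, with $\beta\ge1$ on $J$ and $\int e^y\beta_1=1$. For $\delta,\ell>0$ put
\[
\nu=2e^{-\ell}\beta_1(\cdot-\ell),\qquad\pi_1=\delta\beta+\nu,\qquad H_1=H_0-\delta\,\beta\star w_0,\qquad\alpha=1-\delta\int e^y\beta .
\]
The rare long jumps $\nu$ will supply the term $2e^x$ in (\ref{H0}). The term $\delta\beta$ leaves room for a correction of either sign. We have $\int e^y\nu=2$, while $\int\nu$ and $\int e^{y/2}\nu$ tend to $0$ as $\ell\to\infty$. Also $w_0(x)-e^x$ is bounded and vanishes for large $x$. So we can fix $\delta$ small and $\ell$ large such that $\alpha>0$, the function $H_1$ crosses, and
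\begin{gather}
\int\pi_1\le1,\qquad\Lambda\int e^{y/2}\pi_1(y)\,dy\le\frac14,\label{c1}\\
\nu\star w_0=2e^x\ \text{ on }[-N,\infty[,\qquad|\nu\star w_0-2e^x|\le\frac c4\ \text{ on }\R.\label{c2}
\end{gather}
By (\ref{H0}) and (\ref{c2}),
\begin{equation}\label{base}
4w_0-w_0''-\pi_1\star w_0=H_1+c\rho\qquad\text{a.e. on }[-N,\infty[.
\end{equation}

\emph{Step 2: the profit function.} The smooth function $H_1$ equals $-c-2e^x$ near $-\infty$ and $\alpha e^x$ near $+\infty$. Thus Lemma \ref{approx} applies to $H_1-\alpha e^x+c$. For each $\eps>0$ it gives a function $h$ of the announced form such that $f_0=H-H_1$ satisfies
\[
|f_0^{(j)}(x)|\le\eps(1+e^{x/2}),\qquad x\in\R,\quad j\le3 .
\]
For small $\eps$, the function $H$ has the sign of $H_1$ outside a fixed compact interval, and is $C^1$-close to $H_1$ on that interval. So $H$ crosses and $h$ is a profit function. From now on only $\eps$ varies.

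\emph{Step 3: the correction.} We use the contraction argument familiar from Graves' theorem \cite{Gra}. Consider the map
\[
f\longmapsto f_0+\pi_1\star\phi_f+\eta_f\star\phi_f
\]
on $\mathcal E$. For $\eta\in C_c(\R)$ we have $\|\eta\star\phi_f\|\le\|\phi_f\|\int e^{y/2}|\eta|$. By (\ref{c1}), the second term is a linear map of norm at most $\frac14$. The third comes from a bounded bilinear map. Since $\|f_0\|=O(\eps)$, for small $\eps$ the map is a contraction of the ball $\|f\|\le2\|f_0\|$. Let $f$ be its fixed point, and put
\[
\pi=\pi_1+\eta_f,\qquad\tilde w=w_0+\phi_f,\qquad r=4-\int\pi .
\]
Then $f-\pi\star\phi_f=f_0$ on $[-N,\infty[$, and $\sup|\eta_f|+\|\phi_f\|=O(\eps)$. For small $\eps$ we have $r>0$, and $\pi\ge0$ because $\pi_1\ge\delta$ on $J$. On $[N,\infty[$ the function $e^{-x/2}w_0$ has a positive lower bound. So for small $\eps$ the function $\tilde w$ is nonnegative and has zero set $S$.

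\emph{Step 4: verification.} Let $X$ be $\sqrt2$ times a standard Brownian motion, plus an independent compound Poisson process with Lévy density $\pi$. Its operator $r-L$ is $4-D^2-\pi\,\star$, and
\[
r-\psi(1)=3-\int e^y\pi=\alpha>0 .
\]
So Assumptions \ref{A1} and \ref{A2} hold with $d=1$, and $\tilde w\in\W^2$. Almost everywhere on $[-N,\infty[$, formula (\ref{base}) and Lemma \ref{linear} give
\[
(r-L)\tilde w=H_1+c\rho+f-\pi\star\phi_f=H+c\rho .
\]
On $]-\infty,-N[$ we have $\tilde w=0$ and $H_0=-c-2e^x$, so that
\[
(r-L)\tilde w-H=c+(2e^x-\nu\star w_0)-\eta_f\star w_0-\pi\star\phi_f-f_0\ \ge\ \frac{3c}4-M\eps .
\]
For small $\eps$, the function $(r-L)\tilde w-H$ is thus almost everywhere positive on $\inter S$ and zero outside $\inter S$. Lemma \ref{verif} gives $w=\tilde w$ and the uniqueness statement.
\end{proof}

\begin{corollary}
A set $S$ has property 2 of Theorem \ref{thmain} if and only if, for some integer $n\ge1$, the set $S/n$ is the stopping region of a problem which satisfies Assumptions \ref{A1} and \ref{A2} and whose profit function is an ordinary polynomial.
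\end{corollary}

\begin{proof}
Property 2 is invariant under positive dilations, which gives one implication. For the other, let $n$ be a common denominator of the exponents in Theorem \ref{thmain}. Then use the polynomial $h(v^n)$ and the process $X/n$.
\end{proof}

\begin{remark}
The threshold point is forced by the algebraic form of $h$, and not by its smoothness or its sign. Let $S$ be any closed set which is bounded above and contains a half-line $]-\infty,b]$. Build $w_0$ and $H_0$ with $\chi=0$, and take $\pi=\nu$ with $\ell$ large. Step 4, with $\delta=0$ and $f=f_0=0$, shows that $S$ is the stopping region for the smooth reward $H_0$, which crosses.
\end{remark}

\subsubsection*{Application to Finance}

In the model of \cite{Dor}, $V$ is the value of the assets of a firm, $h(V)$ is its net cash flow and $\tau$ is the liquidation time. A profit function describes a firm which makes losses below one level and gains above it. Theorem \ref{thmain} shows that, in the presence of jumps, this property does not justify searching for a liquidation barrier. The owners may liquidate at one asset value and continue at a lower one, and the two decisions may alternate infinitely often.

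\section{Examples}\label{sec4}

The construction above gives no control on the number of terms of $h$. We now look for the lowest degree at which a polynomial profit function can have a disconnected stopping region.

\subsection{Degrees one and two}

The argument of \cite{Dor} applies without change in degree two.

\begin{proposition}
Let $h$ be a profit function which is a polynomial of degree at most two. Under Assumptions \ref{A1} and \ref{A2}, $S=\,]-\infty,b]$ for some $b\in\R$.
\end{proposition}

\begin{proof}
The coefficient of $v^2$ is nonnegative. By (\ref{supform}), $v\mapsto w(\ln v)$ is then convex. It is nonnegative, so its zero set is an interval, and Lemma \ref{ends} concludes.
\end{proof}

\subsection{A cubic and an exponential jump-diffusion process}

In the rest of this section $d=3$ and
\begin{equation}\label{cubic}
h(v)=v^3-25v^2+43v-20=-v^4-(v-1)^2(20-3v-v^2).
\end{equation}
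The second expression shows that $h<0$ on $[0,3]$. The derivative of $v^{-3}h(v)$ is $v^{-4}(25v^2-86v+60)$, which is positive on $[3,\infty[$. So $h$ is a profit function.

It is convenient to shift the origin and write $V=3e^X$, $v=3e^x$. Put
\[
(h_0,\dots,h_4)=(-20,\ 129,\ -225,\ 27,\ 81).
\]
Then $H(x)=\sum_{k=0}^3h_ke^{kx}$, and we now define
\[
\rho(x)=-H(x)-h_4e^{4x}=(v-1)^2(20-3v-v^2).
\]
On $]-\infty,0]$ the function $\rho$ is positive except at $x_1=-\ln3$, where $\rho=\rho'=0$ and $\rho''>0$.

Let $\Theta(z)=\sum_{k=0}^4h_k/(z-k)$. This function tends to $+\infty$ at $3^+$ and at $4^+$, and to $-\infty$ at $4^-$. Moreover $z\Theta(z)\to-8$ at infinity. So it has zeros $z_1\in\,]3,4[$ and $z_2\in\,]4,\infty[$. Put
\[
\kappa(z)=\frac{(z_1-z)(z_2-z)}{4-z}=z_1+z_2-4-z-\frac{\lambda_0}{4-z},\qquad\lambda_0=(4-z_1)(z_2-4)>0,
\]
and $r=\kappa(0)>0$. For $\gamma>0$ let $\psi_0(z)=r-(1+z/\gamma)\kappa(z)$. Expanding, we find
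\[
\psi_0(z)=\frac{z^2}\gamma+m_0z+\int_0^\infty(e^{zy}-1)\lambda e^{-4y}\,dy,\qquad z<4,
\]
with $m_0=1-(z_1+z_2-4)/\gamma$ and $\lambda=\lambda_0(1+4/\gamma)$. This is the exponent of a Brownian motion with drift and positive exponential jumps, the model of \cite[Section 4.3]{Dor}. We call its generator $L_0$. Note that $\psi_0(3)<r$ and $\psi_0(-\gamma)=r$. Finally let $A(z)=z(z-1)(z-2)(z-3)$.

\begin{lemma}\label{expo}
There is a polynomial $q$ of degree two with leading coefficient $8$ such that the following holds for every $\gamma>0$. There exists $w_0\in\W^2$, zero on $]-\infty,0]$ and positive on $]0,\infty[$, with
\begin{gather}
(r-L_0)w_0=H+\rho\1_{x<0}\quad\text{a.e.},\label{e1}\\
\hat w_0(z):=\int e^{-zx}w_0(x)\,dx=\frac{q(z)}{(1+z/\gamma)A(z)},\qquad z>3.\label{e2}
\end{gather}
\end{lemma}

\begin{proof}
We use the form of the solution suggested by the Wiener--Hopf method, as in \cite{Mor,BL}. The rational function $\Theta/\kappa$ has simple poles at $0,1,2,3$ and no others, and it is equivalent to $8/z^2$ at infinity. Hence
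\[
\frac{\Theta(z)}{\kappa(z)}=\frac{q(z)}{A(z)}=\sum_{k=0}^3\frac{h_k}{\kappa(k)(z-k)}
\]
with $q$ as announced, and the function $Q(x)=\sum_{k=0}^3h_ke^{kx}/\kappa(k)$ vanishes at $0$. We also have
\[
\frac1{\kappa(z)}=\frac{c_1}{z_1-z}+\frac{c_2}{z_2-z},\qquad c_1=\frac{4-z_1}{z_2-z_1}>0,\quad c_2=\frac{z_2-4}{z_2-z_1}>0,
\]
so that $Q(x)=\int_0^\infty H(x+y)(c_1e^{-z_1y}+c_2e^{-z_2y})\,dy$. Since $e^{-3x}H(x)$ is strictly increasing on $[0,\infty[$, so is $e^{-3x}Q(x)$. Thus $Q>0$ on $]0,\infty[$. Define
\[
w_0(x)=\1_{x>0}\int_0^x\gamma e^{-\gamma(x-y)}Q(y)\,dy .
\]
This function has the required sign and satisfies (\ref{e2}). It belongs to $\W^2$ because $Q(0)=0$.

On $]0,\infty[$, the function $w_0$ is the sum of $\sum_{k=0}^3h_ke^{kx}/(r-\psi_0(k))$ and a multiple of $e^{-\gamma x}$. All jumps are positive, so (\ref{e1}) holds there. For $x<0$ we have $(r-L_0)w_0(x)=-\lambda e^{4x}\hat w_0(4)$. Now $\hat w_0=\Theta/(r-\psi_0)$, and comparing residues at $4$ gives $\hat w_0(4)=h_4/\lambda$. This proves (\ref{e1}) for $x<0$.
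\end{proof}

By Lemma \ref{verif}, the stopping region of this model is $]-\infty,0]$. However $\rho$, which measures the cost of delaying the decision to stop, vanishes at the interior point $x_1$. We open gaps near that point.

\subsection{The same cubic and perturbed exponential jumps}

\begin{theorem}\label{thcubic}
Let $h$ be the cubic (\ref{cubic}), and let $r$ be as above. There exist $\gamma>0$ and an open interval $I\subset\,]0,3[$ containing $1$ with the following property. For every open set $U\subset I$, there is $\eta\in C_c^\infty(]0,\infty[)$ such that $\lambda e^{-4y}+\eta(y)>0$ for $y>0$, and the Lévy process with exponent
\[
\psi(z)=\psi_0(z)+\int_0^\infty(e^{zy}-1)\eta(y)\,dy
\]
satisfies Assumptions \ref{A1} and \ref{A2} and the two statements below.
\begin{enumerate}
\item The stopping region for $V$ is $]0,3]\setminus U$. If this set is the closure of its interior in $]0,\infty[$, the optimal stopping time is unique.
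\item We have $\psi(k)=\psi_0(k)$ for $k=1,2,3$. For $b<0$, $a\in\R$ and $\bar\tau_b=\inf\{t\ge0:X_t\le b\}$,
\[
\E_0\big(e^{-r\bar\tau_b+aX_{\bar\tau_b}}\1_{\bar\tau_b<\infty}\big)=e^{(\gamma+a)b}.
\]
None of these quantities depends on $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $|\cdot|_j$ for the $C^j$ norm. In Steps 1 and 2, the constants $M$ do not depend on $\gamma$, $\Phi$ or $\eps$.

\emph{Step 1: a family of perturbations.} Let $I_1=[x_1-0.1,x_1+0.1]$ and $I_2=[x_1-0.2,x_1+0.2]$. Fix a smooth $\zeta$ which is supported in $I_2$ and equals $1$ near $I_1$. Given a smooth $\Phi$ supported in $I_1$, let $\Psi_0$ be the solution of $q(D)\Psi_0=\Phi$ which vanishes to the left of $I_1$. Put $\Psi=\zeta\Psi_0$. For $j\le3$, the $C^{j+2}$ norm of $\Psi_0$ on $I_2$ is at most $M|\Phi|_j$. Hence $|\Psi|_{j+2}\le M|\Phi|_j$, and
\begin{equation}\label{R}
q(D)\Psi=\Phi+R,\qquad\operatorname{supp}R\subset I_2\setminus I_1,\qquad|R|_2\le M|\Phi|_1,
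\end{equation}
since $R$ involves only $\Psi_0$ and $\Psi_0'$. Define
\[
\eta(y)=\big[(1+D/\gamma)A(D)\Psi\big](-y).
\]
This function is supported in $-I_2\subset\,]0.8,1.3[$, and
\begin{equation}\label{mom}
\int e^{zy}\eta(y)\,dy=(1+z/\gamma)A(z)\int e^{-zx}\Psi(x)\,dx .
\end{equation}
Comparing Laplace transforms with the help of (\ref{e2}), we get
\begin{equation}\label{conv}
\eta\star w_0=q(D)\Psi=\Phi+R .
\end{equation}
Differentiating (\ref{R}) twice gives $|8\Psi^{(4)}-\Phi''|\le M|\Phi|_1$. Therefore
\begin{equation}\label{low}
\eta\ \ge\ \tfrac18\min\Phi''-M|\Phi|_1-M|\Phi|_3/\gamma .
\end{equation}
On the support of $\eta$ we have $\lambda e^{-4y}>\lambda_0e^{-6}$. Let $\rho_*>0$ be the infimum of $\rho$ on $]-\infty,0]\setminus I_1$. We call $\Phi$ \emph{admissible} if the right side of (\ref{low}) is strictly greater than $-\lambda_0e^{-6}$, and the bound on $|R|_2$ in (\ref{R}) is strictly less than $\rho_*/2$. For fixed $\gamma$ this is an open condition in the $C^3$ norm. It implies that $\lambda e^{-4y}+\eta(y)>0$.

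\emph{Step 2: flattening $\rho$.} We use a logarithmic cutoff. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $]-\infty,-2]$ and to $0$ on $[-1,\infty[$. Put $\chi(x)=\chi_0(\eps\ln|x-x_1|)$ and $\chi(x_1)=1$. Then $\chi=1$ on the closure of
\[
I_0=\{x:|x-x_1|<e^{-2/\eps}\},
\]
and $\chi(x)=0$ for $|x-x_1|\ge e^{-1/\eps}$. For $j=1,2$ and $\eps\le1$ we have $|\chi^{(j)}(x)|\le M\eps|x-x_1|^{-j}$. The function $\rho$ has a double zero at $x_1$ and is convex nearby. So for small $\eps$,
\[
(\chi\rho)''=\chi\rho''+2\chi'\rho'+\chi''\rho\ge-M\eps,\qquad|\chi\rho|_1\le Me^{-1/\eps}.
\]
We fix $\eps$ small, and then $\gamma$ large, so that $\chi$ is supported in $I_1$ and $\chi\rho$ is admissible. We put $I=3e^{I_0}$. These choices do not depend on $U$.

\emph{Step 3: opening the gaps.} Write $U=3e^{U_0}$ with $U_0\subset I_0$. Choose smooth $u,\rho_1\ge0$ with $\{u>0\}=U_0$ and $\{\rho_1>0\}=\R\setminus\overline{U_0}$. For $t>0$ put
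\[
F=\rho+t(r-L_0)u,\qquad\Phi=\chi\,(F-t\rho_1),\qquad\tilde w=w_0+tu .
\]
As $t\to0$, the function $\Phi$ tends to $\chi\rho$ in $C^3$. So for small $t$ it is admissible, and the corresponding $\eta$ remains bounded. By (\ref{mom}), $\int\eta=0$, and $\psi=\psi_0$ at the points $1,2,3,-\gamma$. In particular Assumption \ref{A2} holds, and the new generator is $L=L_0+\eta\,\star$.

The function $\tilde w\in\W^2$ is nonnegative and has zero set $]-\infty,0]\setminus U_0$. All jumps are positive and $u$ vanishes on $[0,\infty[$. So (\ref{e1}) and (\ref{conv}) give $(r-L)\tilde w=H$ on $]0,\infty[$. On $]-\infty,0[$ they give
\begin{equation}\label{res}
(r-L)\tilde w-H=(1-\chi)F+t\chi\rho_1-R-t\,\eta\star u .
\end{equation}
The last two terms vanish on $I_1$, because of the supports of $R$, $\eta$ and $u$. For small $t$ there are three cases.
\begin{itemize}
\item On $\overline{I_0}$, the right side of (\ref{res}) equals $t\rho_1$.
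\item On $I_1\setminus\overline{I_0}$, it is a convex combination of $F$ and $t\rho_1$. Both are positive, since $\rho$ has a positive lower bound there.
\item Outside $I_1$, it is at least $\rho_*/2-O(t)>0$.
\end{itemize}
Thus $(r-L)\tilde w-H$ is positive on $]-\infty,0[\,\setminus\overline{U_0}$, and it vanishes on $\overline{U_0}$ and on $]0,\infty[$. Statement 1 follows from Lemma \ref{verif}.

Finally $\psi(-\gamma)=r$, so $e^{-rt-\gamma X_t}$ is a martingale. There are no negative jumps, so $X_{\bar\tau_b}=b$ when $\bar\tau_b<\infty$, and the martingale is at most $e^{-rt-\gamma b}$ for $t\le\bar\tau_b$. Optional stopping gives statement 2.
\end{proof}

\begin{corollary}
For the cubic (\ref{cubic}), there are a rate and a jump-diffusion satisfying Assumptions \ref{A1} and \ref{A2} for which the optimal stopping time is unique and the boundary of the stopping region has positive Lebesgue measure.
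\end{corollary}

\begin{proof}
Build a Cantor set of positive measure in $I$ by successively removing middle intervals. Let $U$ be the union of the intervals removed at the odd stages. Every point of the Cantor set is a limit of intervals removed at odd stages, and also of intervals removed at even stages. So it lies in the boundary of $]0,3]\setminus U$ and in the closure of the interior of this set. Apply Theorem \ref{thcubic}.
\end{proof}

\section{Spectrally negative processes}\label{sec5}

Both constructions use positive jumps. The following elementary argument, familiar for diffusions, shows that they are needed.

\begin{proposition}
Let $h$ be a profit function, and suppose that $X$ has no positive jumps. Under Assumptions \ref{A1} and \ref{A2}, $S=\,]-\infty,b]$ for some $b\in\R$.
\end{proposition}

\begin{proof}
By Lemma \ref{ends}, $b=\max S$ exists. If $H(b)$ were positive, stopping on leaving a small neighbourhood of $b$ would give $w(b)>0$. So $H\le0$ on $]-\infty,b]$. Started at $x<b$, the process cannot go above $b$ without visiting $b$. Hence $H(X_t)\le0$ for $t<\tau_S$, and $w(x)=0$.
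\end{proof}

\bigskip
\noindent\textbf{Conclusion}

\medskip
Among polynomial profit functions, the hitting time theorem of \cite{Dor} extends to degree two and fails in degree three. For profit functions which are general sums of powers, what survives of it, besides Lemma \ref{ends}, is exactly the existence of one threshold point. We have not treated processes without a Gaussian component. Nor do we know whether every set of Theorem \ref{thmain} can be obtained from an ordinary polynomial without rescaling.

\section{Appendix}\label{sec6}

\subsection{Optimal stopping tools}

Assumptions \ref{A1} and \ref{A2} are in force, and $H$ is any continuous function with $|H|\le M\omega$. The gain process $t\mapsto\int_0^te^{-rs}H(X_s)\,ds$ is continuous on $[0,\infty]$ and dominated by an integrable random variable. So the general theory applies in the following form.

\begin{theorem}[see \cite{ELM} and {\cite[Chapter I]{PS}}]\label{snell}
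Suppose that $w$ is continuous. The Snell envelope of the gain process is the supermartingale
\[
Z_t=e^{-rt}w(X_t)+\int_0^te^{-rs}H(X_s)\,ds .
\]
The process $Z_{t\wedge\tau_S}$ is a martingale, and $\tau_S$ is the smallest optimal stopping time.
\end{theorem}

\begin{lemma}[Dynkin's formula]\label{dynkin}
For $u\in\W^2$ and every stopping time $\tau$,
\[
u(x)=\E_x\left(\int_0^\tau e^{-rt}(r-L)u(X_t)\,dt+e^{-r\tau}u(X_\tau)\1_{\tau<\infty}\right).
\]
\end{lemma}

\begin{proof}
By the strong Markov property it is enough to treat $\tau=\infty$. For $u\in C_c^\infty(\R)$ this is the resolvent identity. In general, truncation and mollification give $u_n\in C_c^\infty(\R)$ such that $u_n\to u$ and $u_n'\to u'$ everywhere, $u_n''\to u''$ almost everywhere, and all these functions are bounded by $M\omega$. By (\ref{dec}), $Lu_n\to Lu$ almost everywhere and $|Lu_n|\le M\omega$. Since $\sigma>0$, the law of $X_t$ has a density for $t>0$. As $\E_x\int_0^\infty e^{-rt}\omega(X_t)\,dt<\infty$, dominated convergence concludes.
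\end{proof}

\begin{lemma}[Verification]\label{verif}
Let $u\in\W^2$ be nonnegative, and suppose that $\xi=(r-L)u-H\ge0$ almost everywhere.
\begin{enumerate}
\item Then $w\le u$.
\item If also $\xi=0$ almost everywhere on $\{u>0\}$, then $w=u$.
\item Suppose in addition that $\Pi$ is finite, that $\xi>0$ almost everywhere on $\inter S$, and that $S$ is the closure of $\inter S$. Then, from every starting point, $\tau_S$ is almost surely the only optimal stopping time.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{dynkin},
\[
\E_x\left(\int_0^\tau e^{-rt}H(X_t)\,dt\right)=u(x)-\E_x\left(\int_0^\tau e^{-rt}\xi(X_t)\,dt+e^{-r\tau}u(X_\tau)\1_{\tau<\infty}\right).
\]
This proves 1. The entrance time in $\{u=0\}$ gives 2.

In case 3, the formula shows that an optimal $\tau$ satisfies $\tau\ge\tau_S$, and that $X$ spends no time in $\inter S$ before $\tau$. From $\tau_S$ until its next jump, $X$ is a Brownian motion with drift started in $S$. Its range over any initial time interval is a neighbourhood of its starting point, so this range meets $\inter S$. By continuity, $X$ spends a positive time in $\inter S$ during $[\tau_S,\tau_S+t]$, for every $t>0$. Hence $\tau=\tau_S$.
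\end{proof}

\subsection{An approximation result}

\begin{lemma}\label{approx}
Let $G$ be a real function such that $e^{-x/4}G(x)$ belongs to the Schwartz class. For every $\eps>0$ there is a real linear combination $P$ of functions $e^{\theta x}$, $\theta\in\mathbb Q\,\cap\,]0,\frac12[$, such that $|(G-P)^{(j)}(x)|\le\eps(1+e^{x/2})$ for $x\in\R$ and $j\le3$.
\end{lemma}

\begin{proof}
Consider the Banach space of complex $C^3$ functions on $\R$ with finite norm $\max_{j\le3}\sup_x|f^{(j)}(x)|/(1+e^{x/2})$. Put $e_z(x)=e^{zx}$. The map $z\mapsto e_z$ is holomorphic from the strip $0<\operatorname{Re}z<\frac12$ into this space, and the norm of $e_z$ is at most $1+|z|^3$. A continuous linear form which annihilates $e_\theta$ for all rational $\theta\in\,]0,\frac12[$ therefore annihilates every $e_z$ in the strip. By Fourier inversion, $G=\int g(t)\,e_{1/4+it}\,dt$ for some Schwartz function $g$, and the integral converges in norm. So the form annihilates $G$. We conclude by the Hahn--Banach theorem, and take real parts.
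\end{proof}

\end{document}
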